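\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{notation}{Notation}[section]
\newtheorem{comm}{Comment}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\ub}{\bar u}
\DeclareMathOperator{\re}{Re}

\title{Necessary and sufficient conditions for identifiability of skew normal and skew $t$ mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all linear relations among canonical fundamental skew normal (CFUSN) and skew $t$ (CFUST) densities, in any dimension and with any number of skewness directions. For two-component mixtures with one known component, this gives a necessary and sufficient condition for identifiability and proves a conjecture of \citet{Jain2019}. We also list every failure of identifiability when neither component is known, treat any finite number of components, and give an exact criterion for equality of mixtures of unified skew normal (SUN) densities.
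\end{abstract}

\section{Introduction}
\label{sec:intro}

We study when a finite mixture of skew normal distributions determines its mixing proportions and its components. With two components, one of them known, the question arises in false discovery rate estimation and in learning from positive and unlabeled data. With all components unknown it arises in model-based clustering, where the CFUSN and CFUST families are widely used \citep{Lin2009,Lee2016}.

The closest earlier work is \citet{Jain2019}. Their conditions involve the matrix $\Gamma=\Omega-\Lambda\Lambda'$, where $\Omega$ is the scale matrix and $\Lambda$ the skewness matrix of a component. Let $\Gamma_1$ belong to the known component. For the univariate and multivariate skew normal families (SN and MSN) they prove identifiability when the unknown component satisfies $\Gamma\ne\Gamma_1$. For the CFUSN family with square $\Lambda$, their Theorem~3 further requires that $\Gamma_1-\Gamma$ is not a positive multiple of $vv'$ for any column $v$ of $\Lambda$. In their Comment~4.1 they conjecture that this requirement can be dropped.\footnote{Numbered references to that paper follow its arXiv version.} In a different direction, \citet{Ghosal2011} and \citet{Oh2026} consider univariate models with a standard normal component and an unknown component that is a continuous mixture of skew normals. The latter paper takes a linear independence property as an assumption.

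Identifiability of all finite mixtures from a family is equivalent to linear independence of the family \citep{Yakowitz1968}. Skew normal densities are not linearly independent, because two of them with opposite skewness average to a normal density. Hence the assertion that finite skew normal and skew $t$ mixtures are identifiable \citep[Corollary~1]{Murray2017} needs a restriction on the parameters. Univariate mixtures were studied by \citet{Otiniano2015}, and by \citet{Ho2019}, who assume linear independence and analyze rates of estimation. To our knowledge, it has not been determined which linear relations actually occur.

Our main contribution is Theorem~\ref{thm:main}, which shows that averaging over the sign of one skewness column generates every linear relation among CFUSN and CFUST densities. It turns identifiability into a question about polynomials, with the following consequences.
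\begin{itemize}
\item With one known component, we obtain a necessary and sufficient condition (Theorem~\ref{thm:known}). It proves the conjecture above. It also shows that only $r+1$ densities have to be excluded as values of the unknown component, where $r$ is the number of distinct nonzero skewness columns of the known one.
\item With two unknown components, identifiability fails in exactly four ways (Theorem~\ref{thm:two}). In particular, requiring the two components to have different $\Gamma$ identifies the mixing proportion, up to labels, even though neither component is known.
\item With any number of components, uniqueness is decided by a finite linear system, and it holds under simple explicit conditions (Theorem~\ref{thm:many}).
\end{itemize}
Theorem~\ref{thm:sun} describes the linear relations in the larger SUN family, where the condition $\Gamma\neq\Gamma_1$ turns out to be insufficient. Section~\ref{sec:iden} develops the main tool, Section~\ref{sec:sn} contains the theorems, and Section~\ref{sec:aux} the supporting lemmas. Finite degrees of freedom are treated in Appendix~\ref{app:t}.

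\section{Problem Statement}
\label{sec:problem}

Let $f_1$ be a known probability density on $\R^K$ and let $\mc P_0$ be a family of densities. As in \citet{Jain2019}, we write $\mc F(\mc P_0,f_1)$ for the family of mixtures
\[
f=\alpha f_1+(1-\alpha)f_0,\qquad \alpha\in(0,1),\quad f_0\in\mc P_0,
\]
and call it identifiable if $f$ determines $(\alpha,f_0)$. Our first problem is to find all skew normal and skew $t$ families $\mc P_0$ for which this holds.

More generally, a \emph{representation} of $f$ is an expression $f=\sum_{g=1}^k\alpha_gf_g$ with positive weights and distinct component densities. Representations that differ only in the order of their terms are regarded as the same. Our second problem is to decide when a representation is unique if no component is known.

\section{Identifiability and linear relations}
\label{sec:iden}

Both problems concern linear relations among component densities. For the first problem this is the content of the next lemma, which restates Lemmas~1 and~2 of \citet{Jain2019}.

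\begin{lemma}
\label{lem:iden}
$\mc F(\mc P_0,f_1)$ fails to be identifiable if and only if $h=af_1+(1-a)g$ for some $g,h\in\mc P_0$ and $a\in(0,1)$. In that case the mixing proportion itself is not identifiable.
\end{lemma}
\begin{proof}
Let $\alpha f_1+(1-\alpha)g=\beta f_1+(1-\beta)h$. If $\alpha=\beta$, then $g=h$. If $\alpha>\beta$, the stated relation holds with $a=(\alpha-\beta)/(1-\beta)$. Conversely, the relation gives $\frac12f_1+\frac12h=\frac{1+a}2f_1+\frac{1-a}2g$.
\end{proof}

The usual way to exclude a relation is to compare the growth of transforms \citep{Teicher1963}. This becomes difficult when leading terms cancel, as they can in the case left open by \citet{Jain2019}. We use differentiation instead.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\psi=2\Phi-1$, and write $\partial=d/ds$. Let $\mc E$ be the ring of finite sums
\[
\sum_p r_p(s)e^{p(s)},
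\]
where each $r_p$ is a rational function and each $p$ is a real polynomial of degree at most two with $p(0)=0$. The coefficients $r_p$ are unique, since among finitely many distinct $e^p$ one dominates the others exponentially as $s\to+\infty$. The ring $\mc E$ is closed under $\partial$.

A \emph{word} is a finite sequence $\xi=\ell_1\cdots\ell_n$ of real affine functions, called its letters. For letters that are functions of $s$, define entire functions $I_\xi$ by
\[
I_\emptyset=1,\qquad I_{\ell\xi}(s)=\int_0^s I_\xi(y)\,d\Phi(\ell(y)).
\]
Note that $I_\xi$ changes sign when one letter does, and that it vanishes when a letter is constant.

The proof of the next lemma adapts to Gaussian integrands the independence argument for iterated integrals of \citet{Deneufchatel2011}; see \citet{Raab2025} for a version over rings. Its second statement is an instance of the Ostrowski--Kolchin theorem \citep{Kolchin1968}.

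\begin{lemma}
\label{lem:indep}
\leavevmode
\begin{enumerate}
\item The functions $I_\xi$, where $\xi$ ranges over the words whose letters all have positive slope, are linearly independent over $\mc E$.
\item For distinct $a_1,\dots,a_m>0$, the monomials in $\psi(a_1s),\dots,\psi(a_ms)$ are linearly independent over $\mc E$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with two facts about $\mc E$.

\textbf{(A)} \emph{A nonzero ideal of $\mc E$ that is closed under $\partial$ contains $1$.} Take a nonzero element with the fewest terms. Each nonzero term is invertible in $\mc E$, so we may assume that one term equals $1$. The derivative then has fewer terms and must vanish. The element is therefore a nonzero constant.

\textbf{(B)} \emph{Suppose that $r\in\mc E$ and $\partial r=\sum_\ell c_\ell\,\partial\Phi(\ell)$, with constants $c_\ell$ and distinct letters of positive slope. Then all $c_\ell=0$.} For $\ell(s)=as+a_0$ we have $\partial\Phi(\ell)=a\phi(a_0)e^{p}$ with $p=-a^2s^2/2-aa_0s$, and $p$ determines $\ell$. The coefficient $\rho$ of $e^p$ in $r$ thus satisfies
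\[
\partial\rho+\rho\,\partial p=c_\ell\, a\phi(a_0).
\]
A pole of $\rho$ would give a pole on the left, so $\rho$ is a polynomial. If $\rho\neq0$, the left side has degree $\deg\rho+1\geq1$. Hence $\rho=0$ and $c_\ell=0$.

\textbf{Statement 1.} Call a finitely supported family $r=(r_\xi)$ in $\mc E$ a relation if $\sum r_\xi I_\xi=0$. Suppose that a nonzero relation exists. Choose one for which the greatest word length $n$ in its support is minimal and, subject to this, the set $S$ of words of length $n$ in its support has minimal size. Clearly $n\ge1$. Fix $\xi_0=\ell_0\xi_1\in S$.

The relations supported on $S$ and on words shorter than $n$ form an $\mc E$-module $\mc M$. Differentiating a relation $r\in\mc M$ gives the relation $Dr\in\mc M$, where
\[
(Dr)_\xi=\partial r_\xi+\sum_\ell r_{\ell\xi}\,\partial\Phi(\ell).
\]
For words of length $n$ this reads $(Dr)_\xi=\partial r_\xi$. Therefore $\{r_{\xi_0}:r\in\mc M\}$ is a nonzero ideal closed under $\partial$, and (A) provides $r\in\mc M$ with $r_{\xi_0}=1$. The support of $Dr$ omits $\xi_0$, so $Dr=0$ by minimality. In particular, $r_\xi$ is constant for every word of length $n$. Applying (B) to $(Dr)_{\xi_1}=0$ now gives $r_{\xi_0}=0$, a contradiction.

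\textbf{Statement 2.} Differentiation and induction on $n=n_1+\dots+n_m$ show that
\[
\prod_i\psi(a_is)^{n_i}=2^n\,n_1!\cdots n_m!\sum_\xi I_\xi(s),
\]
where the sum is over the words of length $n$ in which the letter $a_is$ occurs $n_i$ times. Different monomials involve disjoint sets of words, so Statement~1 applies.
\end{proof}

\section{Skew normal and skew $t$ mixtures}
\label{sec:sn}

We first describe the families. Write $\phi_K(\cdot\,|\,\Omega)$ and $\Phi_K(\cdot\,|\,\Omega)$ for the density and distribution function of a centered $K$-dimensional normal vector with covariance $\Omega$.

\textbf{CFUSN family:} Let $\mu\in\R^K$, let $\Lambda$ be a $K\times q$ matrix, and let $\Omega$ be such that $\Gamma=\Omega-\Lambda\Lambda'$ is positive definite. The CFUSN distribution of \citet{Arellano2005} has density
\begin{equation}
\label{eq:pdf}
2^q\phi_K(x-\mu\,|\,\Omega)\,\Phi_q\big(\Lambda'\Omega^{-1}(x-\mu)\,\big|\,\mc I_q-\Lambda'\Omega^{-1}\Lambda\big),
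\end{equation}
where $\mc I_q$ is the identity matrix. Its moment generating function (MGF) is
\begin{equation}
\label{eq:mgf}
\exp\big(t'\mu+\tfrac12t'\Omega t\big)\prod_{v\in A}\big(1+\psi(v't)\big),
\end{equation}
where $A$ is the multiset of nonzero columns of $\Lambda$. The case $q=1$ gives the SN family of \citet{Azzalini1985} and the MSN family of \citet{Azzalini1996}. The single column is then the parameter called $\Delta$ by \citet{Jain2019}, and our $\Gamma$ agrees with theirs.

\textbf{CFUST family:} For $0<\nu<\infty$, this is the law of $\mu+Y/\sqrt W$, where $Y$ is CFUSN with parameters $(0,\Omega,\Lambda)$ and $W$ is an independent gamma variable with shape and rate $\nu/2$ \citep{Lee2016}. We include the CFUSN family by setting $W=1$ for $\nu=\infty$. We call $b=(\mu,\Omega,\nu)$ the \emph{base} and denote the density by $f_{b,A}$. A multiset $A$ is \emph{admissible} for $b$ if $\Gamma=\Omega-\sum_{v\in A}vv'$ is positive definite. Deleting columns or changing their signs preserves admissibility. Let $\mc C$ be the family of all $f_{b,A}$ on $\R^K$, with $0<\nu\le\infty$, and let $\mc C_q$ be the subfamily with $|A|\le q$.

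\textbf{SUN family:} Let $(X,U)$ be a nonsingular normal vector in $\R^K\times\R^q$ with mean $(\mu,0)$, $\operatorname{Var}X=\Omega$, $\operatorname{Cov}(X,U)=\Lambda$ and $\operatorname{Var}U=\Sigma$, a correlation matrix. For $\tau\in\R^q$, the law of $X$ given that all entries of $U+\tau$ are positive is a SUN distribution \citep{Arellano2006}. Its MGF is
\begin{equation}
\label{eq:sunmgf}
\exp\big(t'\mu+\tfrac12t'\Omega t\big)\frac{F(t)}{F(0)},\qquad F(t)=\Phi_q(\tau+\Lambda't\,|\,\Sigma).
\end{equation}
Here $\Gamma=\operatorname{Var}(X\,|\,U)$. The CFUSN family is the case $\tau=0$, $\Sigma=\mc I_q$.

\subsection{Identifiability in the CFUSN and CFUST families}

\begin{notation}
\label{not:poly}
To each nonzero $v\in\R^K$ attach an indeterminate $z_v$, subject only to $z_{-v}=-z_v$. For a finite multiset $A$ of nonzero vectors, the polynomial
\[
P_A=\prod_{v\in A}(1+z_v)
\]
is called a \emph{product}. By unique factorization, $P_A$ determines $A$. Every product has constant term $1$, so two distinct products are linearly independent. When a base $b$ and a multiset $M$ are fixed, $\ang{v_1,\dots,v_j}$ denotes the density with base $b$ whose columns are those of $M$ together with $v_1,\dots,v_j$. In particular, $\ang{\,}=f_{b,M}$.
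\end{notation}

\begin{theorem}
\label{thm:main}
Let $f_{b_1,A_1},\dots,f_{b_k,A_k}\in\mc C$ and $c_1,\dots,c_k\in\R$. Then $\sum_gc_gf_{b_g,A_g}=0$ if and only if
\begin{equation}
\label{eq:block}
B_b:=\sum_{g:\,b_g=b}c_gP_{A_g}=0\qquad\text{for every base } b.
\end{equation}
Consequently, a density in $\mc C$ determines $(b,A)$, and every linear relation in $\mc C$ is a linear combination of the reflection identities
\begin{equation}
\label{eq:reflect}
\ang{v}+\ang{-v}=2\ang{\,}.
\end{equation}
\end{theorem}
\begin{proof}
Suppose that $B_b=0$ for $b=(\mu,\Omega,\nu)$. Since $\psi$ is odd, we may substitute $\psi(v't)$ for $z_v$. By \eqref{eq:mgf}, the corresponding combination of CFUSN laws with location $0$ and scale $\Omega$ vanishes. Division by the common factor $\sqrt W$ and translation by $\mu$ preserve this relation. Summing over $b$ proves that \eqref{eq:block} is sufficient.

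For necessity we project onto a line, as in \citet{Yakowitz1968}. Choose $t\ne0$ such that, among the finitely many parameters present,
\begin{itemize}
\item distinct pairs $(\mu,\Omega)$ give distinct pairs $(t'\mu,t'\Omega t)$;
\item $t'v\ne0$ for each column $v$, and $|t'v|\neq|t'w|$ for columns with $v\ne\pm w$.
\end{itemize}
Such a $t$ exists, since only finitely many zero sets of nonzero polynomials have to be avoided. The image of $f_{b,A}$ under $x\mapsto t'x$ has base $(t'\mu,t'\Omega t,\nu)$ and columns $t'v$, $v\in A$. Distinct bases remain distinct, and $z_v\mapsto z_{t'v}$ only renames the indeterminates. We may therefore assume $K=1$, and we write $\Omega=\omega^2$.

If all $\nu_g=\infty$, taking MGFs gives
\[
\sum_b e^{\mu s+\omega^2s^2/2}\,B_b\big|_{z_v=\psi(vs)}=0.
\]
Fix a monomial in the $z_v$, $v>0$, and let $\beta_b$ be its coefficient in $B_b$. Lemma~\ref{lem:indep} (Statement~2) gives $\sum_b\beta_be^{\mu s+\omega^2s^2/2}=0$, so every $\beta_b=0$. This proves \eqref{eq:block} for CFUSN densities. In general, Theorem~\ref{thm:t} in Appendix~\ref{app:t} shows that $B_b=0$ for every base with $\nu<\infty$. The terms with finite $\nu$ then cancel, and the CFUSN case applies to the rest.

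Applying \eqref{eq:block} to $f_{b,A}-f_{\tilde b,\tilde A}=0$ gives $(b,A)=(\tilde b,\tilde A)$. The identity \eqref{eq:reflect} follows from $(1+z_v)+(1-z_v)=2$. Finally, choose one vector from each pair $\pm v$. Repeated use of \eqref{eq:reflect} rewrites any relation so that only chosen vectors occur as columns. The corresponding products are monomials in the independent variables $1+z_v$, so the rewritten relation is trivial.
\end{proof}

A comparable reduction to polynomial identities is used for Dirichlet mixtures by \citet{Nguyen2026}. We now apply Theorem~\ref{thm:main} to the model with one known component.

\begin{theorem}
\label{thm:known}
Let $f_1=f_{b_1,A_1}\in\mc C$ and $\mc P_0\subseteq\mc C$. For $v\in A_1$, let $f_1^{v,-}$ and $f_1^{v,0}$ be the densities with base $b_1$ obtained, respectively, by replacing one copy of $v$ by $-v$ and by deleting one copy of $v$. Then $\mc F(\mc P_0,f_1)$ is identifiable if and only if
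\[
f_1\notin\mc P_0\qquad\text{and}\qquad \{f_1^{v,-},f_1^{v,0}\}\not\subseteq\mc P_0\quad\text{for every }v\in A_1.
\]
In particular:
\begin{enumerate}
\item $\mc F(\mc P_0,f_1)$ is identifiable for $\mc P_0=\{f\in\mc C:\Gamma\neq\Gamma_1\}$.
\item If $A_1$ has $r$ distinct elements, every maximal $\mc P_0\subseteq\mc C$ for which $\mc F(\mc P_0,f_1)$ is identifiable omits exactly $r+1$ densities.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:iden}, we have to find all solutions of $h=af_1+(1-a)g$ with $g,h\in\mc C$ and $0<a<1$. If two of $f_1,g,h$ coincide, then $g=h=f_1$, which is a solution. Suppose that they are distinct. A single product cannot vanish, so by Theorem~\ref{thm:main} the three densities share a base. By Lemma~\ref{lem:three}, the relation is a multiple of a reflection identity \eqref{eq:reflect}. Comparing signs gives $h=\ang{\,}$, $f_1=\ang v$ and $g=\ang{-v}$ for some $v$. Thus $(g,h)=(f_1^{v,-},f_1^{v,0})$. Each such pair is a solution with $a=1/2$, and the criterion follows.

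Statement~1 holds because $f_1$ and all $f_1^{v,-}$ have $\Gamma=\Gamma_1$. For Statement~2, the $r$ pairs $\{f_1^{v,-},f_1^{v,0}\}$ are disjoint and do not contain $f_1$, as their column multisets show. A maximal family omits $f_1$ and one member of each pair.
\end{proof}

\begin{comm}
Statement~1 contains Theorems~1--3 of \citet{Jain2019} and proves their conjecture. For SN and MSN components, the criterion says that it suffices to exclude $f_1$ and the density with the same location and scale and opposite skewness.
\end{comm}

The next theorem removes the assumption that a component is known.

\begin{theorem}
\label{thm:two}
Two different two-component representations with components in $\mc C$ define the same density if and only if they are the two sides of one of the following identities, for some base $b$, multiset $M$ and nonzero vectors $v,w$:
\begin{align}
a\ang v+(1-a)\ang{-v}&=(2a-1)\ang v+2(1-a)\ang{\,}, && \tfrac12<a<1,\tag{I}\\
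\tfrac12\ang v+\tfrac12\ang{-v}&=\tfrac12\ang w+\tfrac12\ang{-w}, && w\ne\pm v,\tag{II}\\
\tfrac23\ang v+\tfrac13\ang{-v,w}&=\tfrac23\ang w+\tfrac13\ang{-w,v}, && w\neq v,\tag{III}\\
\tfrac45\ang{\,}+\tfrac15\ang{v,v}&=\tfrac45\ang v+\tfrac15\ang{-v,-v}.\tag{IV}
\end{align}
Consequently, in the model $\alpha f_1+(1-\alpha)f_0$ with $f_0,f_1\in\mc C$ both unknown and $\Gamma_0\ne\Gamma_1$, the pair $\{\alpha,1-\alpha\}$ is identifiable. In that model the whole representation is unique if $\min(\alpha,1-\alpha)\notin\{1/3,1/5\}$, and it is always unique when the components are restricted to $\mc C_1$.
\end{theorem}
\begin{proof}
Identities (I) and (II) follow from \eqref{eq:reflect}. After removing the factor $P_M$, both sides of (III) correspond to $(3+z_v+z_w-z_vz_w)/3$, and both sides of (IV) to $(5+2z_v+z_v^2)/5$. Hence they hold by Theorem~\ref{thm:main}.

Conversely, let $\alpha f_1+(1-\alpha)f_0=\beta g_1+(1-\beta)g_0$ be two different representations. Two distinct densities are linearly independent, so at least three distinct densities occur.
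\begin{itemize}
\item Suppose that exactly three occur, say $f_1=g_1$. Then
\[
(\alpha-\beta)f_1+(1-\alpha)f_0=(1-\beta)g_0.
\]
Since $f_0\ne g_0$, we have $\alpha\neq\beta$, and we may assume $\alpha>\beta$. As in the proof of Theorem~\ref{thm:known}, $f_1=\ang v$, $f_0=\ang{-v}$, $g_0=\ang{\,}$ and $\alpha-\beta=1-\alpha$. This is (I).
\item Suppose that four occur. By \eqref{eq:block}, each base that occurs does so at least three times, so all four densities share a base. Lemma~\ref{lem:four} gives (II), (III) or (IV).
\end{itemize}
The two components on the left of (I), and those on the left of (II), have equal $\Gamma$. Only (III) and (IV) can therefore occur in the model with $\Gamma_0\neq\Gamma_1$. Each has the same weights on both sides and involves a component outside $\mc C_1$.
\end{proof}

\begin{comm}
With three components, distinct matrices $\Gamma$ no longer identify the weights. For $w\ne\pm v$, identity (III) gives
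\[
\tfrac36\ang v+\tfrac26\ang w+\tfrac16\ang{-v,w}=\tfrac16\ang v+\tfrac46\ang w+\tfrac16\ang{-w,v}.
\]
The next theorem gives conditions that apply to any number of components.
\end{comm}

\begin{theorem}
\label{thm:many}
Let $f=\sum_{g=1}^k\alpha_gf_{b_g,A_g}$ be a representation with components in $\mc C_q$. Let $V_b$ be the set of all columns of the components with base $b$.
\begin{enumerate}
\item If $b_1,\dots,b_k$ are distinct, then $f$ has no other representation with at most $k$ components in $\mc C$.
\item The representation is unique among those with any finite number of components in $\mc C_q$ if and only if $|A_g|=q$ for all $g$ and, for each $b\in\{b_1,\dots,b_k\}$, the linear system
\begin{equation}
\label{eq:system}
\sum_Ay_AP_A=\sum_{g:\,b_g=b}\alpha_gP_{A_g},\qquad y_A\ge0,
\end{equation}
has only one solution. Here $A$ ranges over the finitely many admissible multisets of at most $q$ vectors from $V_b\cup(-V_b)$.
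\item The condition in Statement~2 holds if $|A_g|=q$ for all $g$ and $V_b\cap(-V_b)=\emptyset$ for all $b$. For $q=1$ it holds only in this case.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $f$ determines the right side of \eqref{eq:system} for each base. The constant term of this polynomial is the total weight of the base, so all representations of $f$ use the same bases.

\textbf{Statement 1.} A representation with at most $k$ components must have exactly one for each base. Its weight and columns are determined by the polynomial $\alpha_gP_{A_g}$.

\textbf{Statement 2.} A component with $|A_g|<q$ can be split within $\mc C_q$ by \eqref{eq:reflect}, using a sufficiently short vector $v$. A second solution of \eqref{eq:system} also gives a second representation. Conversely, assume the condition and take any representation of $f$ in $\mc C_q$. In its polynomial for the base $b$, set $z_v=0$ for all $v\notin V_b\cup(-V_b)$. This deletes those columns and produces a solution of \eqref{eq:system}, which must be the given one. All multisets in the given solution have $q$ elements, so no column was deleted and the representations agree.

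\textbf{Statement 3.} Since $V_b\cap(-V_b)=\emptyset$, we may set $z_v=1$ for all $v\in V_b$. The right side of \eqref{eq:system} becomes $2^q$ times its constant term $\sum_Ay_A$. Each $P_A$ becomes at most $2^q$, with equality only if $A$ consists of $q$ vectors from $V_b$. Thus $y_A=0$ for all other $A$. The remaining products are distinct monomials in the variables $1+z_v$, $v\in V_b$, so the solution is unique. Finally, if $q=1$ and $v,-v\in V_b$, then \eqref{eq:reflect} moves weight from $f_{b,\{v\}}$ and $f_{b,\{-v\}}$ to $f_{b,\emptyset}$.
\end{proof}

\subsection{Identifiability in the SUN family}

The MGF of a SUN distribution need not factor, and words take the place of polynomials. The parameters of a single SUN density are not unique \citep{Wang2023}, so it matters here that we regard components as densities.

\begin{notation}
\label{not:symbol}
Let $\mc W$ be the real vector space spanned by words whose letters are affine functions on $\R^K$, subject to two rules. A word with a constant letter is zero, and changing the sign of one letter changes the sign of the word. Choosing one letter from each nonconstant pair $\pm\ell$ gives a basis of words.

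Let $F(t)=\Phi_q(\ell_1(t),\dots,\ell_q(t)\,|\,\Sigma)$, with affine $\ell_j$ and a positive definite correlation matrix $\Sigma$. Let $F^{(j)}$ be the function of the same form with the $q-1$ arguments
\[
(\ell_i-\Sigma_{ij}\ell_j)\big/\sqrt{1-\Sigma_{ij}^2},\qquad i\ne j,
\]
and with the matrix of partial correlations given coordinate $j$. From these data define $\sigma(F)\in\mc W$ recursively by
\[
\sigma(F)=F(0)\,\emptyset+\sum_{j=1}^q\ell_j\,\sigma(F^{(j)}).
\]
Here $\emptyset$ is the empty word, $\ell_j$ is prefixed to each word, and $F=1$ when $q=0$.
\end{notation}

\begin{theorem}
\label{thm:sun}
Let $f_1,\dots,f_k$ be SUN densities with arbitrary latent dimensions, and let $\mu_g,\Omega_g,F_g$ be as in \eqref{eq:sunmgf}. Then $\sum_gc_gf_g=0$ if and only if
\begin{equation}
\label{eq:sunblock}
\sum_{g:\,(\mu_g,\Omega_g)=(\mu,\Omega)}c_g\,\frac{\sigma(F_g)}{F_g(0)}=0\quad\text{in }\mc W,\qquad\text{for every }(\mu,\Omega).
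\end{equation}
In particular, a SUN density determines $(\mu,\Omega)$, and the following hold.
\begin{enumerate}
\item $\mc F(\mc P_0,f_1)$ is identifiable when $\mc P_0$ consists of all SUN densities with $(\mu,\Omega)\neq(\mu_1,\Omega_1)$.
\item A mixture of $k$ SUN densities with distinct pairs $(\mu_g,\Omega_g)$ has no other representation with at most $k$ SUN components.
\end{enumerate}
\end{theorem}
\begin{proof}
Write the sum in \eqref{eq:sunblock} as $\sum_\xi\beta_{\mu,\Omega,\xi}\,\xi$ in a basis of words. Let $\xi^t$ be the word obtained from $\xi$ by replacing each letter $\ell$ by $s\mapsto\ell(st)$. By \eqref{eq:sunmgf} and Lemma~\ref{lem:orthant}, the MGF transform of $\sum_gc_gf_g$ at $st$ is
\begin{equation}
\label{eq:sunline}
\sum_\xi\Big(\sum_{(\mu,\Omega)}\beta_{\mu,\Omega,\xi}\,e^{st'\mu+s^2t'\Omega t/2}\Big)I_{\xi^t}(s).
\end{equation}
This proves that \eqref{eq:sunblock} is sufficient.

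For necessity, choose $t$ so that the pairs $(t'\mu,t'\Omega t)$ are distinct, and so that the basis letters present remain nonconstant and distinct up to sign on the line through $t$. Again this excludes only finitely many zero sets of nonzero polynomials. Up to sign, the $I_{\xi^t}$ are then distinct members of the family in Lemma~\ref{lem:indep} (Statement~1). If \eqref{eq:sunline} vanishes, so does each inner sum, and hence each $\beta_{\mu,\Omega,\xi}$.

It follows that in any relation the terms with a given $(\mu,\Omega)$ sum to zero by themselves. A mixture therefore determines the weighted sum of its components with each given $(\mu,\Omega)$. This shows that a density determines $(\mu,\Omega)$, and it gives Statement~2 as in Theorem~\ref{thm:many}. In Statement~1, the weighted sum belonging to $(\mu_1,\Omega_1)$ is $\alpha f_1$, which determines $\alpha$ and then $f_0$.
\end{proof}

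\begin{comm}[The condition $\Gamma\ne\Gamma_1$ is insufficient for SUN components]
Let $X,U$ be standard normal and jointly normal with correlation $\delta\in(0,1)$. Let $Z$ be an independent standard normal variable, and put $T=U+Z$. Define
\[
Z^*=\frac{T-\delta X}{2-\delta^2}+\varepsilon,\qquad \varepsilon\sim N\Big(0,\frac{1-\delta^2}{2-\delta^2}\Big),
\]
with $\varepsilon$ independent of $(X,U,Z)$. Then $(X,T,U,Z^*)$ is nonsingular, and comparing covariances shows that $(X,T,Z^*)$ and $(X,T,Z)$ have the same law. For the events $E_\pm=\{T>0,\ \pm U>0,\ \pm Z^*>0\}$ we obtain
\begin{align*}
\Pr(E_+|X)-\Pr(E_-|X)&=\Pr(T>0,U>0\,|\,X)-\Pr(T>0,Z^*<0\,|\,X)\\
&=\Pr(T>0,U>0\,|\,X)-\Pr(T>0,Z<0\,|\,X)\\
&=\Pr(U>0,Z>0\,|\,X)=\tfrac12\Pr(U>0\,|\,X).
\end{align*}
Let $f_\pm$ be the SUN density of $X$ given $E_\pm$, and let $f_1$ be the SN density of $X$ given $U>0$. Then $\Pr(E_+)f_+=\Pr(E_-)f_-+\frac14f_1$, so $\mc F(\{f_+,f_-\},f_1)$ is not identifiable by Lemma~\ref{lem:iden}. However, $X$ and $Z^*$ are correlated given $(U,Z)$. Hence both $f_\pm$ have $\Gamma=\operatorname{Var}(X|U,Z,Z^*)<\operatorname{Var}(X|U)=\Gamma_1$.
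\end{comm}

\section{Auxiliary Results}
\label{sec:aux}

The first two lemmas use Notation~\ref{not:poly}.

\begin{lemma}
\label{lem:three}
Three distinct products are linearly dependent if and only if they are $P$, $P(1+z_v)$ and $P(1-z_v)$ for some product $P$ and some $v$. Four distinct products span a space of dimension at least three.
\end{lemma}
\begin{proof}
The stated triples are dependent. Conversely, a nontrivial relation among three distinct products has no zero coefficient, so a factor of two of them divides the third. After dividing by their greatest common divisor, we may assume that they are pairwise coprime.

One of them has a factor $1+z_v$. Setting $z_v=-1$ makes the other two nonzero and proportional. Their factors that do not involve $z_v$ are therefore the same, and by coprimality there are none. So these two products, and hence all three, involve only $z_v$. Being distinct and pairwise coprime, they are $1$, $(1+z_v)^i$ and $(1-z_v)^j$ with $i,j\ge1$. Differentiating the relation shows that $(1+z_v)^{i-1}$ and $(1-z_v)^{j-1}$ are proportional, so $i=j=1$.

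In a dependent triple, two members have equal degree and the third is their average. Thus $P$ is the only product that forms a dependent triple with $P(1+z_v)$ and $P(1-z_v)$, and a two-dimensional space cannot contain four products.
\end{proof}

\begin{lemma}
\label{lem:four}
Let $a_1P_1+a_2P_2=a_3P_3+a_4P_4$, with distinct products $P_i$ and $a_i>0$. Up to a common factor and the order of terms and sides, the identity is one of
\begin{align}
(1+z_v)+(1-z_v)&=(1+z_w)+(1-z_w), && w\ne\pm v,\label{eq:r2}\\
2(1+z_v)+(1-z_v)(1+z_w)&=2(1+z_w)+(1-z_w)(1+z_v), && w\ne v,\label{eq:r3}\\
4+(1+z_v)^2&=4(1+z_v)+(1-z_v)^2.\label{eq:r4}
\end{align}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:three}, the four products satisfy only one linear relation up to scaling. Divide them by their greatest common divisor, and pick an indeterminate $z=z_v$ that still occurs. Write $P_i=p_iQ_i$, where $p_i$ is a product in $z$ alone and $Q_i$ is a product free of $z$. The $p_i$ are not all equal. If their distinct values were linearly independent, the relation would split into shorter ones, one of which would have at most two terms. This is impossible. So the distinct values are dependent, and there are three or four of them.

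\textbf{Three values.} By Lemma~\ref{lem:three}, the values are $1$, $1+z$ and $1-z$. Let $p$ be the one that occurs twice. Collect the relation as
\[
C_0+(1+z)C_++(1-z)C_-=0,
\]
with $C_0,C_\pm$ free of $z$. Then $C_+=C_-=-C_0/2$. Two of these three polynomials are nonzero multiples of single products, necessarily of the same product $Q$. The third is a combination, with nonzero coefficients, of two distinct products $Q'$ and $Q''$. Thus $Q,Q',Q''$ are distinct and dependent and have no common factor. By Lemma~\ref{lem:three} they are $1,1+y,1-y$ in some order, where $y=z_w$ and $w\ne\pm v$. Up to changing the signs of $v$ and $w$, there are four cases.
\begin{itemize}
\item If $p=1$ and $Q=1$, the products are those of \eqref{eq:r2}.
\item If $p=1+z$ and $Q=1+y$, the products are those of \eqref{eq:r3}.
\item If $p=1$ and $Q=1+y$, the relation is $(1+z)(1+y)+(1-z)(1+y)+2(1-y)=4$. It has three terms on one side, contrary to the hypothesis.
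\item If $p=1+z$ and $Q=1$, we have the previous case with $y$ and $z$ exchanged.
\end{itemize}

\textbf{Four values.} By Lemma~\ref{lem:three}, the $p_i$ satisfy exactly one relation up to scaling. Hence the vector $(a_1Q_1,a_2Q_2,-a_3Q_3,-a_4Q_4)$ lies on a fixed line for all values of the other indeterminates. The $Q_i$ are therefore proportional, hence equal, and hence equal to $1$.

Put $u=(1+z)/2$ and $\ub=1-u$. If $u$ divided both terms on one side, evaluation at $u=0$ and positivity would show that it divides all four. The same holds for $\ub$. So the two terms on each side are coprime. Up to positive constants, they are either $u^i,\ub^j$ with $i,j\geq1$, or $1,u^m\ub^n$. At most one side contains $1$, which leaves two cases. In both, $a,b,c,d$ denote positive constants.
\begin{itemize}
\item Let $au^i+b\ub^j=cu^m+d\ub^n$, with positive exponents and, without loss of generality, $i<m$. The endpoints $u=1,0$ give $a=c$ and $b=d$, so
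\[
a(u^i-u^m)=b(\ub^n-\ub^j).
\]
The left side is positive on $(0,1)$, so $n<j$. The left side has a simple zero at $u=1$ and the right side has one at $u=0$, so $n=i=1$. The slopes at the endpoints give $a=b(j-1)$ and $b=a(m-1)$. Thus $j=m=2$, and we obtain \eqref{eq:r3} with $w=-v$.
\item Let $au^i+b\ub^j=c+du^m\ub^n$. If $m,n\geq1$, the endpoints give $a=b=c$. On $(0,1)$ the left side is then at most $c$ while the right side exceeds $c$, a contradiction. By symmetry we may therefore assume $n=0$, so that $m\ge1$ and $m\ne i$. At $u=0$ we get $b=c$, and hence
\[
au^i-du^m=b(1-\ub^j).
\]
The right side has positive slope at $0$, so $i=1$ and $m\ge2$. Comparing degrees gives $j=m$. The coefficient of $u^2$ on the right is then nonzero, so $m=2$. We obtain $2u+\ub^2=1+u^2$, which is \eqref{eq:r4}.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
\label{lem:orthant}
Let $F$ be as in Notation~\ref{not:symbol}, with $\sigma(F)=\sum_\xi\beta_\xi\,\xi$. For $t\in\R^K$, let $\xi^t$ be obtained from $\xi$ by replacing each letter $\ell$ by $s\mapsto\ell(st)$. Then
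\[
F(st)=\sum_\xi\beta_\xi I_{\xi^t}(s),\qquad s\in\R.
\]
If $\ell_1,\dots,\ell_q$ vanish at the origin, so do all letters in $\sigma(F)$.
\end{lemma}
\begin{proof}
The map $\xi\mapsto I_{\xi^t}$ respects the two rules defining $\mc W$, so the sum is well defined. If $U\sim N(0,\Sigma)$, the derivative of $\Phi_q(h\,|\,\Sigma)$ with respect to $h_j$ is $\phi(h_j)\Pr(U_i\le h_i,\ i\ne j\,|\,U_j=h_j)$. Hence
\[
F(st)=F(0)+\sum_{j=1}^q\int_0^sF^{(j)}(yt)\,d\Phi(\ell_j(yt)),
\]
and the formula follows by induction on $q$. The last assertion holds because every letter is a linear combination of $\ell_1,\dots,\ell_q$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Every failure of identifiability in finite CFUSN and CFUST mixtures comes from averaging over the signs of skewness columns. With one known component, this replaces the sufficient conditions of \citet{Jain2019}, which exclude a continuum of densities, by an exact condition that can be met by excluding finitely many. With two unknown components there are four exceptional identities, and the condition $\Gamma_0\ne\Gamma_1$ still identifies the mixing proportion up to labels. For a given larger number of components, and for the SUN family, distinct matrices $\Gamma$ are not enough but distinct pairs $(\mu,\Omega)$ are. In these last two settings our criteria for equality of mixtures are exact, although we have not reduced them to explicit lists like that of Theorem~\ref{thm:two}.

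\appendix
\section{Finite degrees of freedom}
\label{app:t}

\begin{theorem}
\label{thm:t}
Let $K=1$ and $\sum_gc_gf_{b_g,A_g}=0$, with all densities in $\mc C$. Then the polynomial $B_b$ in \eqref{eq:block} vanishes for every base $b=(\mu,\omega^2,\nu)$ with $\nu<\infty$.
\end{theorem}
\begin{proof}
We separate the terms first by location and then by the class of $\nu$ modulo~$2$. Within a class we reduce to Lemma~\ref{lem:indep}.

\textbf{Step 1: analytic continuation.} Let $\eta$ be a univariate CFUSN density with location $0$ and scale $\omega^2$. By \eqref{eq:pdf} and Lemma~\ref{lem:orthant}, $\eta(y)$ is $e^{-y^2/(2\omega^2)}$ times a finite combination of functions $I_\xi(y)$ whose letters have the form $ay$. Thus $\eta$ is entire. Integrating along rays and using induction on the word length gives $|\eta(y)|\le Ce^{C|y|^2}$ for some $C$. The same induction shows that $\eta$ is bounded on each sector $|\arg y|\le\theta<\pi/4$, because $|e^{-a^2y^2/2}|\le e^{-a^2|y|^2\cos(2\theta)/2}$ there. For real $y$, \eqref{eq:pdf} gives $\eta(y)\le Ce^{-y^2/(2\omega^2)}$.

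For a constant $\kappa>0$, the corresponding CFUST density is
\[
h(x)=\kappa\int_0^\infty r^\nu e^{-\nu r^2/2}\eta(rx)\,dr.
\]
By the growth bound, this is holomorphic in a disc $|x|<\epsilon$. For $x>0$,
\begin{equation}
\label{eq:tail}
h(x)=\kappa x^{-\nu-1}\int_0^\infty y^\nu e^{-\nu y^2/(2x^2)}\eta(y)\,dy.
\end{equation}
By Cauchy's theorem and the bound on sectors, the path may be rotated to the ray $\arg y=\theta$ for any $|\theta|<\pi/4$. The rotated expression is holomorphic on $|\arg x-\theta|<\pi/4$. These sectors all contain the positive axis and together cover $\re x>0$, so they continue $h$ to that half-plane. Moreover, \eqref{eq:tail} itself is holomorphic on the connected set $\{\re x>0,\ |x|^2>2\nu\omega^2\}$, by the bound for real $y$. It agrees there with the continuation, which is consequently $O(|x|^{-\nu-1})$.

The same argument applies to $h(-x)$. Hence $h$ extends holomorphically to
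\[
\mc D=\{\re x\neq0\}\cup\{|x|<\epsilon\},
\]
and $h(x)\to0$ as $|x|\to\infty$ in $\mc D$.

\textbf{Step 2: separation of locations.} Take one $\epsilon$ that works for all terms. Let $H_\mu$ be the sum of the terms with location $\mu$ and finite $\nu$. Let $H_*$ be the sum of the terms with $\nu=\infty$, which is entire. The intersection of the sets $\mu+\mc D$ is connected and contains $\R$, so $H_*+\sum_\mu H_\mu=0$ throughout it. For a fixed $\mu$, every summand other than $H_\mu$ is holomorphic in a vertical strip around $\re x=\mu$. Therefore $H_\mu$ extends to an entire function. It tends to zero at infinity, so $H_\mu=0$ by Liouville's theorem. From now on we may assume that all $\mu_g=0$ and all $\nu_g<\infty$.

\textbf{Step 3: separation modulo $2$.} Expanding the exponential in \eqref{eq:tail} shows that, for large $x>0$, $h(x)$ is $x^{-\nu-1}$ times a convergent power series in $x^{-2}$. Group the terms by the class of $\nu_g$ modulo $2$. Nonzero sums belonging to different classes have different leading powers of $x$, so they cannot cancel. Each class sum therefore vanishes for large $x$, and by analyticity on all of $\R$. We may now assume that $\nu_g\in\{\nu_0,\nu_0+2,\dots\}$ for all $g$, with $\nu_0>0$.

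\textbf{Step 4: reduction to MGFs.} The $g$th density is that of $Y_g/\sqrt{W_g}$. Here $W_g$ is gamma with shape $\nu_g/2$ and rate $1$, and $Y_g$ is an independent CFUSN variable with location $0$, scale $\nu_g\omega_g^2/2$ and columns $\sqrt{\nu_g/2}\,v$, $v\in A_g$. Write $\gamma$ for Euler's gamma function. For $0<\zeta<\nu_0$,
\[
\E\,W_g^{-\zeta/2}=\frac{\gamma((\nu_g-\zeta)/2)}{\gamma(\nu_g/2)}=\gamma\big((\nu_0-\zeta)/2\big)\,\pi_{\nu_g}(\zeta),
\]
where $\pi_\nu$ is a polynomial of degree exactly $(\nu-\nu_0)/2$. Integrating the relation against $|x|^\zeta$ over either half-line gives
\[
\sum_gc_g\,\pi_{\nu_g}(\zeta)\,\E\big[|Y_g|^\zeta;\ \pm Y_g>0\big]=0.
\]
The expectations are holomorphic for $\re\zeta>-1$, so both equations persist at $\zeta=0,1,2,\dots$. Hence $\sum_gc_g\pi_{\nu_g}(n)\,\E Y_g^n=0$ for every integer $n\geq0$. The MGFs of the $Y_g$ are entire, and $s\partial$ multiplies $s^n$ by $n$. By \eqref{eq:mgf}, it follows that
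\begin{equation}
\label{eq:euler}
\sum_{b=(0,\omega^2,\nu)}\pi_\nu(s\partial)\Big[e^{\nu\omega^2s^2/4}\,\tilde B_b(s)\Big]=0,
\end{equation}
where $\tilde B_b$ is $B_b$ with each $z_v$ replaced by $\psi(\sqrt{\nu/2}\,vs)$.

\textbf{Step 5: the terms of highest degree.} Regard all $\tilde B_b$ as polynomials in the variables $\psi(as)$, $a>0$. For each fixed $b$, the passage from $B_b$ to $\tilde B_b$ only renames variables. Suppose that some $B_b\ne0$. Choose a monomial of greatest total degree among those occurring in any $\tilde B_b$, and let $\beta_b$ be its coefficient in $\tilde B_b$. Since $\partial\psi(as)\in\mc E$, differentiating one of the variables lowers the degree. Comparing coefficients of the chosen monomial in \eqref{eq:euler}, as Lemma~\ref{lem:indep} (Statement~2) allows, we find
\[
\sum_b\beta_b\,\pi_\nu(s\partial)\,e^{\nu\omega^2s^2/4}=0.
\]
Now $\pi_\nu(s\partial)e^{\nu\omega^2s^2/4}$ is $e^{\nu\omega^2s^2/4}$ times a polynomial in $s$ of degree exactly $\nu-\nu_0$. Two different bases with the same value of $\nu\omega^2$ have different $\nu$, so their polynomials have different degrees. These functions are therefore linearly independent, and all $\beta_b=0$. This contradicts the choice of the monomial.
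\end{proof}

\end{document}
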